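# Safe linear approximations of exponential accuracy for uncertain convex inequalities with few terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust constraints that are convex in the uncertain parameters are usually replaced by safe approximations. Linear decision rules give small approximations, but can leave a constant error. Piecewise-linear methods reach any error $\varepsilon$, but their size is a power of $1/\varepsilon$. We show that small size and high accuracy are compatible when the number of terms is fixed and the uncertainty set is a box or a budget set. For a log-sum-exp constraint with a fixed number $p$ of terms and $L$ parameters in a box, we construct a safe linear approximation with error $\varepsilon$ and size $O(L^{5p-4}\log^{2p+3}(L/\varepsilon))$. The construction folds a subdivision tree by modular arithmetic. It also applies to quadratic and sum-of-max squared constraints with a fixed number of bounded terms. Finally, we prove that the exponent of $L$ must grow linearly in $p$. For log-sum-exp on a box and $\varepsilon\le L^{-2}$, every formulation over convex cones of bounded dimension needs $L^{p-1}/(\log L)^{O(1)}$ cones.

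## 1 Introduction

A robust constraint has to hold for every parameter value in an uncertainty set. If it is concave in the parameters, duality turns it into a finite convex system (Ben-Tal et al., 2015). The convex case is much harder. Over a general polytope, checking feasibility is already intractable for a single squared term plus a linear term (Pardalos and Vavasis, 1991), and for geometric programming (Chassein and Goerigk, 2019).

Roos et al. (2019) treat the convex case by passing to an adjustable linear problem and substituting linear decision rules. Bertsimas et al. (2023) extend this approach. The first benchmark of Roos et al. is a two-term log-sum-exp constraint with $L$ parameters in a box, and their errors on random instances are small. The error can nevertheless exceed $0.13$ for $L=2$, as Example 1 shows. This raises the question of how accurate a small approximation of such a constraint can be.

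Two methods reach an arbitrary error $\varepsilon$. Vertex enumeration is exact, but uses $2^L$ constraints. The second-order cone formulation of Dey and Khajavirad (2025) for a related hull with one squared variable is exponential as well. Alternatively, one can linearize the function before robustifying it (Hsiung et al., 2008; see also Saab et al., 2018). This takes of the order of $\varepsilon^{-1/2}$ pieces for two terms, and $\varepsilon^{-(p-1)/2}$ pieces for $p$ terms.

Without uncertainty, much better rates are possible: Ben-Tal and Nemirovski (2001) approximate the second-order cone with a size logarithmic in $1/\varepsilon$. With box uncertainty and fixed $p$, the worst case for a *given* decision can be found among polynomially many vertices (Onn and Rothblum, 2004). However, these vertices change with the decision. Moreover, an efficient algorithm does not in general imply a small linear formulation, even an approximate one (Rothvoß, 2017; Braun and Pokutta, 2015).

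In this paper, we construct one linear system that works for all decisions. For fixed $p$ and box or budget uncertainty, its size is polynomial in both $L$ and $\log(1/\varepsilon)$. For the benchmark above the size is $O(L^6\log^7(L/\varepsilon))$, so even an error of $2^{-L}$ is attained at polynomial size. To our knowledge, no such linear formulation was known, even for $p=2$. We also prove that, for log-sum-exp on a box, the best possible exponent of $L$ lies between $p-1$ and $5p-4$. These are results on formulation size, and we do not claim that the construction is practical.

Several ingredients have precedents. We start from a subdivision certificate in which few cells per level need refinement, as in the analysis of branch and bound by Du and Kearfott (1994). We identify cells by the modular hashing of Fredman et al. (1984), and combine the moduli by a disjunction in the manner of Balas (1998). Kaibel et al. (2012) use hashing in extended formulations, and Kwan et al. (2022) let distant patches of a boundary share factors. The step that joins these ideas here is a truncation that keeps the certificate valid when unrelated cells receive the same hash value.

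Section 2 gives the construction and Section 3 its applications. Section 4 proves the lower bound, and Section 5 concludes. Two technical proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. For a polynomial $e$, $\|e\|$ is the sum of the absolute values of its coefficients. A function $\beta(u,\zeta)$ is *biaffine* if it is affine in $u$ and affine in $\zeta$. For $v\in\{0,1\}^r$, let
$$\chi_v(u)=\prod_{i:v_i=1}u_i\prod_{i:v_i=0}(1-u_i).$$
These functions are nonnegative on $[0,1]^r$ and sum to one. The *multilinear interpolant* of $F$ is $\sum_v\chi_vF(v)$. Implied constants may depend on the fixed parameters $p$, $r$, $\Lambda$ and $\kappa$ only.

## 2 The Robust Counterpart

### 2.1 Safety and Accuracy

We study the constraint
$$f(A(x)\zeta+b(x))\le 0\qquad\forall\zeta\in U=\{\zeta\in\mathbb R^L_+: D\zeta=d\},$$
where $f$ is convex, $A$ and $b$ are affine, and $U$ is nonempty and bounded. Put
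$$\operatorname{val}(A,b)=\max_{\zeta\in U}f(A\zeta+b).$$
A set $X$ of pairs $(A,b)$ is *safe* if $\operatorname{val}\le0$ on $X$. It is *$\varepsilon$-accurate* if it contains every pair with $\operatorname{val}\le-\varepsilon$. It has a *linear formulation of size $N$* if it is the projection of a set defined by linear equations and $N$ linear inequalities. Substituting $A(x)$ and $b(x)$ then gives a system of the same size in $x$.

**Example 1.** Theorem 3 of Roos et al. (2019) accepts $(A,b)$ if there is an affine map $\lambda(w_0,w)$ such that
$$d^\top\lambda+b^\top w+w_0\le0\quad\text{and}\quad D^\top\lambda\ge A^\top w\qquad\text{whenever } w_0+f^*(w)\le0,$$
where $f^*$ is the convex conjugate. Let $f(z)=\log(e^{z_1}+e^{z_2})$, let $\zeta\in[0,1]^2$ (with slack variables), and take
$$z_1=\zeta_1\log2-5\zeta_2-c,\qquad z_2=\zeta_2\log2-5\zeta_1-c.$$
Then $\operatorname{val}=\log(2+e^{-5})-c<0.70-c$.

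The rule must satisfy $\lambda_i\ge\max\{0,(A^\top w)_i\}$ and $\lambda_1+\lambda_2+w_0\le c$. Let $h=0.562\ldots$ be the entropy of $(\frac14,\frac34)$, and consider
$$(w_0,w)=\left(\tfrac23h,(\tfrac12,\tfrac12)\right)=\tfrac13\left(0,(1,0)\right)+\tfrac23\left(h,(\tfrac14,\tfrac34)\right).$$
At this point $\lambda_1\ge\frac13\log2$, and symmetrically $\lambda_2\ge\frac13\log2$. Hence $c\ge\frac23(\log2+h)>0.83$, and the approximation is not $0.13$-accurate.

Our bounds depend on two parameters of $U$. The *shadow number* $\sigma_k$ is the largest number of vertices of a linear image of $U$ in $\mathbb R^k$. For the second parameter, scale the coordinates so that every nonzero coordinate of every vertex is at least one. Integral polytopes need no scaling. The *width* is then
$$\omega=1+\max_{\zeta\in U}\sum_i\zeta_i.$$
Upper bounds on these parameters may be used in their place. In Sections 2 and 3 we take $0<\varepsilon\le\frac12$ and write $\mu=\log(\omega/\varepsilon)$.

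### 2.2 Safe Approximation

By conjugacy, the robust constraint says that $f^*(w)-w^\top(A\zeta+b)\ge0$ for all $w$ and all $\zeta\in U$. This is also the starting point of Roos et al. We therefore need to certify that a fixed convex function plus a variable biaffine function is nonnegative. We do so on one patch at a time.

Let $r\ge1$ and $\Lambda\ge1$. Call $g$ *$\Lambda$-regular* if it is holomorphic near the polydisc $\{u\in\mathbb C^r:|u_i|\le4\}$, is real at real points, and has weights $\ell_i\in\{1,\frac12,\frac14,\dots\}$ such that
$$|\partial_i\partial_jg|\le\Lambda\ell_i\ell_j\ \text{ on the polydisc},\qquad \nabla^2g\succeq\Lambda^{-1}\operatorname{diag}(\ell_i^2)\ \text{ on }[0,1]^r.\tag{1}$$

**Theorem 1.** *Let $g$ be $\Lambda$-regular. There is a set $\mathcal P$ of biaffine functions $\beta(u,\zeta)$, with a linear formulation of size $O(\sigma_{r+1}^4\,\omega^rL\,\mu^{r+5})$, such that:*

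*(i) if $\beta\in\mathcal P$, then $g+\beta\ge0$ on $[0,1]^r\times U$;*

*(ii) if $g+\beta\ge\varepsilon$ on $[-1,2]^r\times U$, then $\beta\in\mathcal P$.*

We first describe the formulation.

**A polynomial.** By Cauchy's estimate, the Taylor coefficient of $u^\alpha$ in $\partial_i\partial_jg$ is at most $\Lambda\ell_i\ell_j4^{-|\alpha|}$ in absolute value. For $|\alpha|\ge2$, that of $g$ is therefore at most $\Lambda4^{2-|\alpha|}$. Truncate the series of $g$ at a suitable degree $\nu=O(\mu)$, with $\nu\ge r$, and subtract $\varepsilon/4$. This gives a polynomial $\hat g$ with
$$g-\varepsilon/2\le\hat g\le g\ \text{ on }[0,1]^r,\qquad\|\partial_i\partial_j\hat g\|\le2^r\Lambda\ell_i\ell_j.\tag{2}$$

**Cells.** Let $B$ be the least power of two with $B^2\ge5\omega+1$. Define
$$\theta_k=2^rr^2\Lambda B^{-2k}\qquad(k\ge-1),$$
and let $n$ be the least index with $\theta_n<\varepsilon/4$. Then $n\log B=O(\mu)$.

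The *cells of level $k\ge0$* are the closed boxes of the uniform grid on $[0,1]^r$ with sides
$$h_{k,i}=\min\{1,B^{-k}/\ell_i\}.$$
Level $0$ has one cell, the root. All cells of level $k$ split in the same pattern into at most $B^r$ children, which we number from $0$. Let $\pi_C:[0,1]^r\to C$ be the bijection given by coordinatewise scaling and translation. If $C'$ is child $j$ of a level-$k$ cell $C$, then $\pi_{C'}=\pi_C\circ\pi_{k,j}$ for a map $\pi_{k,j}$ that does not depend on $C$. Compositions with these maps act on $u$ only.

**A cone.** Let $\mathcal V$ be the space of functions on $[0,1]^r\times U$ that are polynomial of degree at most $\nu$ in $u$ and affine in $\zeta$. Let $\mathcal K\subset\mathcal V$ be the convex cone generated by the $O(L+\mu^r)$ nonnegative functions
$$1\pm u^\alpha\quad(|\alpha|\le\nu),\qquad\chi_v(u),\qquad\chi_v(u)\zeta_i.$$
By Farkas' lemma, an affine function that is nonnegative on $U$ agrees there with $y_0+y^\top\zeta$ for some $y_0\ge0$ and $y\ge0$. Consequently,
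$$\theta+e+\sum_v\chi_v\psi_v\in\mathcal K\tag{3}$$
whenever $e(u)$ has degree at most $\nu$, $\|e\|\le\theta$, and the $\psi_v(\zeta)$ are affine and nonnegative on $U$.

**The system.** Let $M=O(\sigma_{r+1})$ be the bound in Lemma 1(c) below, and put
$$H=7+\lceil rn^2M^2\log_2B\rceil=O(\sigma_{r+1}^2\mu^2).$$
Introduce an unknown $\Phi^Q_{k,\rho}\in\mathcal V$ for every $Q\in[H]$, every level $0\le k\le n$, and every residue $\rho$ modulo $B^rQ$. The set $\mathcal P$ consists of those $\beta$ for which the following system is feasible:
$$\hat g+\beta-\sum_{Q=1}^H\Phi^Q_{0,0}\in\mathcal K,\tag{4a}$$
$$\Phi^Q_{k,\rho}\circ\pi_{k,j}-\Phi^Q_{k+1,\,B^r\rho+j}\in\mathcal K\qquad\text{for all }Q,\rho,j\text{ and }k<n,\tag{4b}$$
$$\Phi^Q_{n,\rho}\in\mathcal K\qquad\text{for all }Q,\rho.\tag{4c}$$

*Proof of the size bound and of Theorem 1(i).* There are $O(H^2nB^{2r})$ memberships. Each is a system of linear equations with $O(L+\mu^r)$ nonnegative multipliers. Since $B^2=O(\omega)$, the size is as stated. The numbers of variables and equations exceed this by at most a factor $O(\dim\mathcal V)$.

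Every element of $\mathcal K$ is nonnegative, and the images of the $\pi_{k,j}$ cover $[0,1]^r$. Backward induction from (4c), using (4b), shows that every $\Phi^Q_{k,\rho}$ is nonnegative. Then (4a) and (2) give $g+\beta\ge0$. $\square$

### 2.3 Accuracy of the Approximation

Fix $\beta$ as in Theorem 1(ii). Put $S=\hat g+\beta$ and $S_C=S\circ\pi_C$. By (2), $S\ge\varepsilon/2$ on $[0,1]^r\times U$.

Call a level-$k$ cell $C$ *critical* if $\min_{C\times U}S\le2\theta_k$. The parent of a critical cell is critical, and level $n$ has no critical cells. Let $e_C$ be $\hat g\circ\pi_C$ minus its multilinear interpolant. The following estimates are proved in Appendix A.

**Lemma 1.** *Let $C$ be a cell of level $k$.*

*(a) $\|e_C\|\le\theta_k$.*

*(b) $S(t',\zeta)\le2S(t,\zeta)+\theta_k$ for all $t,t'\in C$ and $\zeta\in U$.*

*(c) Each level has at most $M=O(\sigma_{r+1})$ critical cells, where $M$ does not depend on $\beta$.*

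On a critical cell, $S$ can still be very large for some scenarios. The next lemma allows us to cut off these large values.

**Lemma 2.** *Let $\varphi$ be affine and nonnegative on $U$, and let $T>0$. There is an affine $\psi$ with $0\le\psi\le\min\{\varphi,\omega T\}$ on $U$ and $\psi\ge\min\{\varphi,T\}$ at every vertex of $U$.*

*Proof.* Write $\varphi=y_0+y^\top\zeta$ on $U$ with nonnegative coefficients, and set
$$\psi=\min\{y_0,T\}+\sum_i\min\{y_i,T\}\zeta_i.$$
The bounds on $U$ are immediate. At a vertex, either no truncated coefficient contributes, so that $\psi=\varphi$, or one of them contributes at least $T$. $\square$

We now build a certificate on the tree of critical cells. For a noncritical cell of level $k$, put $\Phi_C=\theta_k$. If $C$ is child $j$ of a level-$(k-1)$ cell $C^-$, put $\Psi_C=\Phi_{C^-}\circ\pi_{k-1,j}$. For the root, put $\Psi_C=S$.

**Lemma 3.** *Functions $\Phi_C\in\mathcal V$ can be assigned to the critical cells so that:*

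*(a) $\Psi_C-\Phi_C\in\mathcal K$ whenever $C$ is the root or a child of a critical cell;*

*(b) $\theta_{k-1}-\Phi_C\in\mathcal K$ for every cell $C$ of level $k$.*

*Proof.* We proceed by induction on $k$. For critical cells we maintain the form
$$\Phi_C=e_C+\sum_v\chi_v\psi_v,\qquad\psi_v\text{ affine},\quad0\le\psi_v\le5\omega\theta_k\text{ on }U,\tag{5}$$
together with the bounds
$$\min\{S_C,\theta_k\}\le\Phi_C\le S_C\qquad\text{for all }u\in[0,1]^r\text{ and all vertices }\zeta\text{ of }U.\tag{6}$$

Let $C$ have level $k$ and be the root or a child of a critical cell. The function $\Psi_C-\hat g\circ\pi_C$ is affine in each $u_i$ separately, so it equals its multilinear interpolant. Hence
$$\Psi_C=e_C+\sum_v\chi_v\varphi_v,\qquad\varphi_v=\Psi_C(v,\cdot).$$
Since $\theta_{k-1}\ge2\theta_k$, the bounds (6) for the parent give
$$\min\{S_C,2\theta_k\}\le\Psi_C\le S_C\qquad\text{at the vertices of }U.\tag{7}$$
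For the root, (7) is trivial.

Suppose that $C$ is not critical. Then (7) gives $\varphi_v\ge2\theta_k$ at the vertices of $U$, and hence on $U$. By (3) and Lemma 1(a),
$$\Psi_C-\theta_k=\theta_k+e_C+\sum_v\chi_v(\varphi_v-2\theta_k)\in\mathcal K.$$

Suppose that $C$ is critical. By (7), each $\varphi_v$ is nonnegative on $U$. Apply Lemma 2 with $T=5\theta_k$ to obtain $\psi_v$, and define $\Phi_C$ by (5). Then
$$\Psi_C-\Phi_C=\sum_v\chi_v(\varphi_v-\psi_v)\in\mathcal K,$$
which also proves the upper bound in (6). For the lower bound, fix a vertex $\zeta$.

- If $\varphi_v(\zeta)\le5\theta_k$ for all $v$, then $\Phi_C(\cdot,\zeta)=\Psi_C(\cdot,\zeta)$, and (7) suffices.
- Otherwise $S_C(v,\zeta)>5\theta_k$ for some $v$. Lemma 1(b) then gives $S_C(\cdot,\zeta)>2\theta_k$ on the whole cube. By (7) and Lemma 2, $\psi_v(\zeta)\ge2\theta_k$ for every $v$. Thus $\Phi_C(\cdot,\zeta)\ge2\theta_k-\|e_C\|\ge\theta_k$.

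This completes the induction and proves (a). Part (b) is clear for noncritical cells. For a critical cell,
$$\theta_{k-1}-\Phi_C=\theta_k-e_C+\sum_v\chi_v(\theta_{k-1}-\theta_k-\psi_v).$$
This lies in $\mathcal K$ by (3) and (5), because $\theta_{k-1}\ge(5\omega+1)\theta_k$. $\square$

Part (b) is what permits folding. The constant attached to a noncritical cell dominates the function attached to *any* cell of the next level, wherever that cell lies.

*Proof of Theorem 1(ii).* Label the root by $0$, and label child $j$ of a cell with label $l$ by $B^rl+j$. Labels within a level are distinct and smaller than $B^{rn}$.

Multiply the absolute differences of labels over all pairs of distinct critical cells of equal level. The product is a positive integer of size at most $B^{rn^2M^2}<2^H$. Since $\operatorname{lcm}(1,\dots,H)\ge2^H$ for $H\ge7$ (Nair, 1982), some $Q\in[H]$ does not divide this product. On every level, the critical cells then have distinct labels modulo $Q$. It follows that their children all have distinct labels modulo $B^rQ$.

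Set the unknowns for every other value of $Q$ to zero. For the chosen $Q$, define
$$\Phi^Q_{k,\rho}=\begin{cases}\Phi_C&\text{if a critical level-}k\text{ cell }C\text{ has label}\equiv\rho\pmod{B^rQ},\\ \theta_k&\text{otherwise.}\end{cases}$$
Constraint (4a) is Lemma 3(a) for the root. Constraint (4c) holds because level $n$ has no critical cells. For (4b) there are two cases.

- Suppose that $\rho$ belongs to a critical cell, and let $C'$ be its child $j$. Every critical cell of level $k+1$ is a child of a critical cell, so no critical cell other than $C'$ can have residue $B^r\rho+j$. Hence $\Phi^Q_{k+1,B^r\rho+j}=\Phi_{C'}$, whether or not $C'$ is critical. Lemma 3(a) applies.
- Otherwise $\Phi^Q_{k,\rho}=\theta_k$. The function subtracted in (4b) is $\theta_{k+1}$ or some $\Phi_{C'}$ of level $k+1$. The first case is trivial and the second is Lemma 3(b). $\square$

## 3 Theoretical Applications

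The conjugates below are defined on sets with a boundary, so we use patches that shrink towards it. Let $\eta=\varepsilon/(2p)$, and let $J=O(\mu)$ be the least integer with $(8/9)^J\le\eta$. For a vector $a$ with entries in $\{0\}\cup\{(8/9)^j:j\in[J]\}$, define the *patch*
$$t_i(u)=a_i(1+u_i/8).$$
Only coordinates with $a_i>0$ are treated as variables. If there are none, the conclusions of Theorem 1 follow from linear programming duality.

In dimension $r$ there are $O(\mu^r)$ patches, and their images of the unit cube cover $(\{0\}\cup[\eta,1])^r$. On the polydisc, $\operatorname{Re}t_i\ge a_i/2$. In particular, $t(u)\ge0$ when every $u_i$ lies in $[-1,2]$.

### 3.1 Geometric Programming

**Theorem 2.** *Fix $p\ge2$ and let $f(z)=\log\sum_{i=1}^pe^{z_i}$. There is a safe, $\varepsilon$-accurate set with a linear formulation of size $O(\sigma_p^4\,\omega^{p-1}L\,\mu^{2p+3})$. No bound on $A$ or $b$ is needed.*

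*Proof.* For $t\in\mathbb R_+^{p-1}$, put
$$T=1+\sum_it_i,\qquad G(t)=\sum_it_i\log t_i-T\log T.$$
Fenchel's inequality at $w=(t,1)/T$ gives
$$\sum_{i<p}t_iz_i+z_p-G(t)\le Tf(z).\tag{8}$$
If each $t_i$ is either $0$ or $e^{z_i-z_p}$, the left-hand side equals $T(z_p+\log T)$.

On a patch, let $g(u)=G(t(u))$, and choose weights with $\ell_i\le\sqrt{a_i}<2\ell_i$. This function is holomorphic near the polydisc. There $\operatorname{Re}T\ge1$, so
$$|\partial_i\partial_jg|=\frac{a_ia_j}{64}\left|\frac{\delta_{ij}}{t_i}-\frac1T\right|\le\frac{3\sqrt{a_ia_j}}{64}\le\ell_i\ell_j.$$
The Cauchy–Schwarz inequality gives $\nabla^2G\succeq T^{-1}\operatorname{diag}(1/t_i)$. On the unit cube $t_i\le9a_i/8$ and $T\le p$, so $\nabla^2g\succeq\operatorname{diag}(\ell_i^2)/(72p)$. Thus $g$ is $72p$-regular.

With $z=A\zeta+b$, impose the system of Theorem 1, at accuracy $\varepsilon/2$, on
$$\beta=-\sum_{i<p}t_i(u)z_i-z_p-\tfrac\varepsilon2T.$$
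Do this for every patch, and for each of the $p$ coordinates in the role of the last one. There are $O(\mu^{p-1})$ systems, each with $r\le p-1$, which gives the stated size.

If $\operatorname{val}(A,b)\le-\varepsilon$, then (8) gives $g+\beta\ge\varepsilon/2$ on each enlarged cube. All systems are then feasible.

Conversely, suppose that all systems are feasible, and fix $\zeta\in U$. We may assume that $z_p$ is the largest coordinate. Put $t_i=e^{z_i-z_p}$ if this number is at least $\eta$, and $t_i=0$ otherwise. This point lies in a patch, so $z_p+\log T\le-\varepsilon/2$. Therefore
$$f(z)\le z_p+\log(T+p\eta)\le-\varepsilon/2+p\eta=0.\qquad\square$$

### 3.2 Quadratic and Sum-of-Max Squared Constraints

**Theorem 3.** *Fix $p\ge1$, let $R\ge1$, and let*
$$f(z_0,z)=z_0+\sum_{i=1}^p\max\{z_i,0\}^2\qquad\text{or}\qquad f(z_0,z)=z_0+\sum_{i=1}^pz_i^2.$$
*There is a safe set with a linear formulation of size $O(\sigma_{p+1}^4\,\omega^pL\log^{2p+5}(\omega R/\varepsilon))$ that contains every pair with $\operatorname{val}\le-\varepsilon$ for which $|z_1|,\dots,|z_p|\le R$ on $U$.*

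*Proof.* Divide $z$ by $R$, and divide $z_0$ and $\varepsilon$ by $R^2$, so that $R=1$. Impose the robust linear constraints $|z_i|\le1$ for $i\in[p]$.

For the first function, apply Theorem 1 at accuracy $\varepsilon/2$ on every patch in dimension $p$, with
$$g(u)=\|t(u)\|_2^2,\qquad\beta=-2t(u)^\top z-z_0-\varepsilon/2.$$
Here $\nabla^2g=\operatorname{diag}(a_i^2/32)$, so $g$ is $32$-regular with weights $\ell_i\le a_i<2\ell_i$. For $t\ge0$ we have $g+\beta\ge-f(z_0,z)-\varepsilon/2$, which proves the required containment. For safety, take $t_i=z_i$ if $z_i\ge\eta$, and $t_i=0$ otherwise. Then $g+\beta\ge0$ gives $f\le-\varepsilon/2+p\eta^2\le0$.

The second function is the maximum of the first over the $2^p$ sign changes of $z$. We impose the system for each of them. $\square$

In particular, take $z_0=-1$ and $R=1$, and multiply the constant terms of the formulation by a variable $\tau>0$. The resulting linear system implies $\max_U\|A\zeta+b\|_2\le\tau$, and is feasible whenever this maximum is at most $(1-\varepsilon)\tau$. For a fixed number of rows and a certain right-hand side, this is a robust analogue of the theorem of Ben-Tal and Nemirovski (2001).

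### 3.3 Box and Budget Uncertainty

The preceding results extend to affine images of $U$, because an affine map can be absorbed into $(A,b)$.

**Corollary 1.** *Fix $p$. Let the uncertainty set be an $L$-dimensional box, or a budget set $\{\zeta\in\mathbb R^L:\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\}$ with $0\le\Gamma\le L$. The size in Theorem 2 is, respectively,*
$$O\big(L^{5p-4}\log^{2p+3}(L/\varepsilon)\big)\qquad\text{or}\qquad O\big(L^{9p-8}\log^{2p+3}(L/\varepsilon)\big).$$
*In both cases, the size in Theorem 3 is polynomial in $L$ and $\log(R/\varepsilon)$.*

*Proof.* Suppose that the edges of $U$ have at most $E$ directions. The same then holds for any linear image in $\mathbb R^k$. The normal fan of that image is refined by an arrangement of at most $E$ hyperplanes through the origin, so $\sigma_k\le2E^{k-1}$. This is the argument of Onn and Rothblum (2004).

The unit box with its slack variables is integral, and has $E=L$ and $\omega=L+1$.

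For integer $\Gamma$, the budget set is the image under $\xi\mapsto\xi^+-\xi^-$ of the integral polytope
$$\Big\{\xi=(\xi^+,\xi^-)\in[0,1]^{2L}:\sum_i\xi_i\le\Gamma\Big\}.$$
Its edges are parallel to unit vectors or to differences of two unit vectors. Hence $E=O(L^2)$ and $\omega=O(L)$.

The support function of the budget set is affine in $\Gamma$ between consecutive integers. A fractional budget set is therefore a weighted Minkowski sum of two integer ones. It is thus a linear image of the product of two such polytopes, and the same estimates apply. $\square$

## 4 A Lower Bound

We now show that the linear growth in $p$ of the exponent of $L$ is unavoidable, even with nonlinear constraints. A *conic formulation of order $\kappa$ and size $N$* describes $X$ as the projection of a system of linear equations and constraints $\xi_i\in\mathcal C_i$, $i\in[N]$. Here each $\mathcal C_i$ is an arbitrary convex cone of dimension at most $\kappa$. This includes linear formulations ($\kappa=1$), exponential cone formulations ($\kappa=3$), and formulations built from perspectives of $f$, such as those of Roos et al. ($\kappa=p+2$).

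**Theorem 4.** *Fix $p\ge2$ and $\kappa\ge1$. Let $f$ be the $p$-term log-sum-exp function, let the uncertainty set be $[0,1]^L$ with $L$ sufficiently large, and let $0\le\varepsilon\le L^{-2}$. Every conic formulation of order $\kappa$ of a safe, $\varepsilon$-accurate set has size at least $L^{p-1}/(\log L)^{O(1)}$.*

We embed a family of random functions into the slack of the constraint. Put
$$r=p-1,\qquad m=\lceil32p\log L\rceil,\qquad V=rm^{r-1},\qquad K=\lfloor L/(2mV)\rfloor,\qquad\Omega=[K]^r.$$
For $l\in[m]$, let $v_l=(1,l,\dots,l^{r-1})$ and $\tau_l(y)=v_l^\top y$. Then $\|v_l\|_1\le V$. By the Vandermonde determinant, any $r$ of the values $\tau_l(y)$ determine $y$. For a tuple $q$ of functions $q_l:[VK]\to\{-1,1\}$, define
$$M_q(y)=\frac m2+\sum_{l=1}^mq_l(\tau_l(y))\qquad(y\in\Omega).$$
Call $q$ *admissible* if $M_q\ge m/4$ on $\Omega$. The next lemma is proved in Appendix B.

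**Lemma 4.** *Let $E_0,\dots,E_N\subset\mathbb R^\Omega$ be subspaces of dimension at most $\kappa$. Suppose that for every admissible $q$ there are nonnegative $F_i\in E_i$ with $M_q=\sum_iF_i$. If $L$ is sufficiently large, then $N\ge L^r/(\log L)^{O(1)}$.*

*Proof of Theorem 4.* On the unit simplex, $f^*(w)=\sum_jw_j\log w_j$, and
$$\operatorname{val}(A,b)=\max_w\Big\{b^\top w+\sum_{i=1}^L\max\{A_i^\top w,0\}-f^*(w)\Big\},$$
where $A_i$ is column $i$. Every affine function on the simplex is the restriction of a linear one. Hence any affine function plus at most $L$ hinge functions is represented by a pair $(A,b)$.

*Construction of the data.* Use the coordinates $y_j=pKw_j$, $j\in[r]$, in which $\Omega$ lies in the relative interior of the simplex. Put $\delta=1/(64mp^2K^2V^2)$. The identity
$$\tau_l^2+\sum_{j<j'}v_{lj}v_{lj'}(y_j-y_{j'})^2=\|v_l\|_1\sum_jv_{lj}y_j^2$$
gives
$$f^*=\sum_{j\le r}\big(w_j\log w_j-\delta c_jy_j^2\big)+w_p\log w_p+\delta\sum_{j<j'}c_{jj'}(y_j-y_{j'})^2+\delta\sum_l\tau_l^2,$$
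with $0\le c_j\le mV^2$ and $c_{jj'}\ge0$. Every summand is a convex function of one linear form in $y$. The first $r$ summands have second derivative at least $1/(2p^2K^2)$ in $y_j$.

Define $h_q$ from this sum in three steps. First, replace each summand outside the last sum by the maximum of its tangents at the points of $\Omega$. Second, replace $\tau_l^2$ by
$$\max_{a\in[VK]}\{2a\tau_l-a^2-q_l(a)/4\}.\tag{9}$$
Third, subtract $\delta m/8$.

For large $L$ there are at most $2m$ summands, each with at most $VK$ pieces. Using one hinge per breakpoint, we represent $h_q$ by a pair $(A_q,b_q)$. The breakpoint between pieces $a$ and $a+1$ of (9) lies in $[a+\frac14,a+\frac34]$. So the set of positive hinges at a point $y\in\Omega$ does not depend on $q$. Let $\zeta^y\in\{0,1\}^L$ be its indicator vector.

*The slack.* On the simplex,
$$f^*-h_q\ \ge\ \frac{\operatorname{dist}(y,\Omega)^2}{4p^2K^2}+\delta\sum_l\min_a\Big\{(\tau_l-a)^2+\frac{q_l(a)}4\Big\}+\frac{\delta m}8.\tag{10}$$
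On $\Omega$, both sides equal $\delta M_q/4$.

Let $q$ be admissible. Suppose first that $y$ is within Euclidean distance $1/(4V)$ of some $\hat y\in\Omega$. Every $a\ne\tau_l(\hat y)$ then contributes at least $\frac9{16}-\frac14>\frac14$ to the $l$-th minimum. Hence the right-hand side of (10) is at least $\delta M_q(\hat y)/4\ge\delta m/16$. For all other $y$, its first term is at least $\delta m$ and its second is at least $-\delta m/4$. Thus
$$\operatorname{val}(A_q,b_q)\le-\delta m/16\le-L^{-2},$$
where we used $KV\le L/(2m)$ and $m\ge16p$. So $(A_q,b_q)$ belongs to the approximating set $X$.

*Factorization.* We use the argument of Yannakakis (1991) and Gouveia et al. (2013). For $y\in\Omega$, with corresponding point $w$ of the simplex, consider
$$s_y(A,b)=f^*(w)-w^\top(A\zeta^y+b).$$
This affine function is nonnegative on $X$ by safety, and $s_y(A_q,b_q)=\delta M_q(y)/4$.

Replace each $\mathcal C_i$ by the conic hull of the feasible values of $\xi_i$. This leaves the feasible set unchanged. A relative interior point of that set now has every $\xi_i$ in the relative interior of $\mathcal C_i$. Conic duality therefore gives $\alpha_0(y)\ge0$ and $\alpha_i(y)\in\mathcal C_i^*$ such that
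$$s_y=\alpha_0(y)+\sum_{i=1}^N\langle\alpha_i(y),\xi_i\rangle$$
on the feasible set. As a function of $y$, each summand is nonnegative and lies in a fixed space of dimension at most $\kappa$. Lemma 4 completes the proof. $\square$

## 5 Conclusions

For log-sum-exp constraints with a fixed number of terms and box or budget uncertainty, the error left by linear decision rules can be made exponentially small with a linear system of polynomial size. The same holds for quadratic and sum-of-max squared constraints with a fixed number of bounded terms. For log-sum-exp on a box, the size must have degree at least $p-1$ in $L$, up to logarithmic factors.

We have not determined the exact degree between $p-1$ and $5p-4$. Our proofs also do not give the analogue of the Ben-Tal–Nemirovski theorem for second-order cone constraints with an uncertain right-hand side. For computation, it would be useful to know whether the moduli in (4) can be generated one at a time, as in column generation.

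## A Proof of Lemma 1

Write $h_i=h_{k,i}$, so that $\ell_ih_i\le B^{-k}$. Put $S_0=g+\beta$.

(a) Write $\pi_C(u)=c+(h_iu_i)_i$. Let $R$ be $\hat g\circ\pi_C$ minus its first-order Taylor polynomial at $0$. Then
$$R(u)=\int_0^1(1-s)\sum_{i,j}h_ih_ju_iu_j\,(\partial_i\partial_j\hat g)(\pi_C(su))\,ds.$$
The coefficient norm is submultiplicative, and $\|c_i+sh_iu_i\|\le1$. Composition with $\pi_C(su)$ therefore does not increase the norm. By (2),
$$\|R\|\le\tfrac12r^22^r\Lambda B^{-2k}=\theta_k/2.$$
Multilinear interpolation replaces every positive exponent by one, so it does not increase the norm either. Since $e_C$ is $R$ minus its interpolant, $\|e_C\|\le\theta_k$.

(b) The point $2t-t'$ lies in $[-1,2]^r$. For fixed $\zeta$, the upper bound in (1) gives
$$S_0(t')+S_0(2t-t')-2S_0(t)\le r^2\Lambda B^{-2k}\le\theta_k.$$
Using $S_0(2t-t')\ge\varepsilon$ and (2), we obtain
$$S(t')\le S_0(t')\le2S_0(t)-\varepsilon+\theta_k\le2S(t)+\theta_k.$$

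(c) Write $\beta=\beta_0(\zeta)+\sum_iu_i\beta_i(\zeta)$. The image of $U$ under $(\beta_0,\dots,\beta_r)$ has at most $\sigma_{r+1}$ vertices. Choose one preimage of each. For every $t$, the minimum of $S(t,\cdot)$ over $U$ is attained at a chosen point.

Fix a chosen point $\zeta$, and suppose that $S\le2\theta_k$ at both $t,t'\in[0,1]^r$. Since $S_0\le S+\varepsilon/2\le2S$, the lower bound in (1) gives
$$0\le S_0\Big(\frac{t+t'}2\Big)\le4\theta_k-\frac1{8\Lambda}\sum_i\ell_i^2(t_i-t_i')^2.$$
Thus $|t_i-t'_i|=O(B^{-k}/\ell_i)$. In direction $i$, the grid either has a single interval or has spacing $B^{-k}/\ell_i$. So the set $\{t\in[0,1]^r:S(t,\zeta)\le2\theta_k\}$ meets $O(1)$ cells, with a constant depending only on $r$ and $\Lambda$. Summing over the chosen points proves the claim. $\square$

## B Proof of Lemma 4

We test the decomposition against a truncated product. Tests of this kind go back to Chan et al. (2016), and Pelleriti and Pokutta (2026) use one for shifted Hamming distances, which resemble $M_q$. They also describe choosing an instance at random after the factorization is fixed. Here the test has constant degree and the alphabet is large.

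We may assume $N<K^r$. Let $Z$ be the number of subsets of $[m]$ of size at most $r$. Put
$$\gamma=\frac1{16Zr\kappa},\qquad s=2\gamma^{-2}\log(2K^r\kappa ZrL).$$
Both $Z$ and $s$ are $(\log L)^{O(1)}$. Define
$$q_I(y)=\prod_{l\in I}\big(-q_l(\tau_l(y))\big),\qquad T_q=\sum_{|I|\le r}q_I.$$

By Auerbach's lemma, each $E_i$ has a basis of vectors $\phi$ with $\|\phi\|_1=1$ in which every $F\in E_i$ has coefficients of absolute value at most $\|F\|_1$. Call $a$ *heavy* for $(i,l)$ if one of these basis vectors satisfies
$$\sum_{y:\tau_l(y)=a}|\phi(y)|>1/s.$$
Each pair $(i,l)$ has at most $\kappa s$ heavy values. Let $J_i(y)$ be the set of $l$ for which $\tau_l(y)$ is heavy for $(i,l)$. Let $\Omega^*$ be the set of $y$ with $|J_i(y)|>r$ for some $i$. Since any $r$ of the forms $\tau_l$ determine $y$,
$$|\Omega^*|\le(N+1)(m\kappa s)^r.\tag{11}$$

Choose all $q_l(a)$ independently and uniformly. We consider three events.

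1. *The tuple $q$ is admissible.* By Hoeffding's inequality, this fails with probability at most $K^re^{-m/32}\le1/L$.

2. *The average of $M_qT_q$ over $\Omega$ is at most $-m/4$.* For each $y$, the signs $q_l(\tau_l(y))$ are independent, so the expectation of $M_q(y)T_q(y)$ is $m/2-m=-m/2$. The average is always at least $-2mZ$. Hence this event has probability at least $1/(8Z)$.

3. *For every $i$, every basis vector $\phi$ of $E_i$, every $I$ with $|I|\le r$ and every $l\in I$,*
$$\Big|\sum_{y:\ l=\min(I\setminus J_i(y))}\phi(y)q_I(y)\Big|\le\gamma.$$
Condition on all $q_{l'}$ with $l'\ne l$. The sum becomes $\sum_ac_aq_l(a)$, where $|c_a|\le1/s$ and $\sum_a|c_a|\le1$. Its absolute value exceeds $\gamma$ with probability at most $2e^{-\gamma^2s/2}$. By a union bound, this event fails with probability at most $1/L$.

For large $L$ we have $2/L<1/(8Z)$, so some $q$ satisfies all three. Fix it and write $M_q=\sum_iF_i$. By nonnegativity,
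$$\sum_i\|F_i\|_1=\sum_yM_q(y)\le2mK^r.$$

For each $i$, split $T_q(y)$ into the terms with $I\subseteq J_i(y)$ and the remaining terms. By the third event, the remaining terms contribute at most
$$Zr\kappa\gamma\sum_i\|F_i\|_1\le mK^r/8$$
in absolute value to $\sum_i\sum_yF_i(y)T_q(y)$.

If $y\notin\Omega^*$, the terms with $I\subseteq J_i(y)$ sum to
$$\prod_{l\in J_i(y)}\big(1-q_l(\tau_l(y))\big)\ge0.$$
If $y\in\Omega^*$, they sum to at least $-Z$. The second event now gives
$$-\frac{mK^r}4\ \ge\ \sum_yM_q(y)T_q(y)\ \ge\ -2mZ|\Omega^*|-\frac{mK^r}8.$$
Thus $|\Omega^*|\ge K^r/(16Z)$. Together with (11),
$$N+1\ge\frac{K^r}{16Z(m\kappa s)^r}\ge\frac{L^r}{(\log L)^{O(1)}}.\qquad\square$$
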